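\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\ex}{\mathrm{ex}}

\title{The Price of Risk Control in Policy Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-controlled post-processor overrides a baseline policy as rarely as it can while keeping the expected violation risk below a budget $\ep$. For an exact-safe fallback and an accurate score, Joshi, Wang, Hassani and Dobriban (2026) show that their algorithm loses $O(n^{-1/2})$ agreement with the baseline, relative to the population oracle, given $n$ calibration points. We prove lower bounds on this loss that hold at each individual distribution and for every distribution-free procedure, including procedures designed with that distribution in mind. If the oracle score has density $f>0$ at the optimal threshold $\tau$, the smallest expected loss is asymptotic to $\ep(1-\ep)/(2\tau^3fn)$, whether or not the fallback is exact-safe. With an exact-safe fallback and the oracle score, a smoothed form of their algorithm is exactly optimal in finite samples among procedures valid under exchangeability. Independence allows more. We find the sharp constant for every margin exponent, and it is strictly smaller than the conformal one unless the exponent is one. When the baseline just meets the budget, the rate itself changes: needless intervention has order $n^{-1/2}$ under exchangeability, but its minimax value under independence is asymptotic to $\sqrt{(1-\ep)/\ep}\,/\,(e\sqrt{n\log n})$.
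\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that trusts its current decision policy may accept a safety wrapper only if the wrapper seldom overrides that policy. Some overrides are needed because the policy is too risky. Others are made only because the wrapper has finitely many calibration points and must be safe under every distribution that could have produced them. This paper determines how many overrides of the second kind are unavoidable.

We work in the model of \citet{joshi}. A post-processor chooses between a baseline policy and a fallback policy, and it maximizes agreement with the baseline subject to a risk budget $\ep$. Their Algorithm~1 calibrates a threshold on a score. For a general fallback, they bound its excess risk by $O(\log n/n)$ under a drift condition. For an \emph{exact-safe} fallback, one that never causes a violation, they prove risk control under exchangeability. They also prove, in their Theorem~4.6, that for i.i.d.\ data the agreement is then within $O(\sqrt{\log(4/\delta)/n})$ of the oracle's with probability $1-\delta$, plus a term for the error in the score. They give no lower bound, and no agreement guarantee for a general fallback.

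To see how far these results can be improved, we fix a distribution $P$ and let the designer of the post-processor know it. The designer must still control risk under other distributions. We call the smallest expected loss of agreement at $P$ the \emph{price} of risk control. A lower bound on the price is stronger than a minimax bound, since it leaves no favorable distribution at which a clever method does better.

The price depends on how the oracle score is distributed near the optimal threshold. It also depends on whether the guarantee must hold for all exchangeable data or only for i.i.d.\ data. Table~\ref{tab:main} gives the answers.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Regime & Valid under exchangeability & Valid for i.i.d.\ data\\
\midrule
Density $f>0$ at the threshold $\tau$ & $\sigma_n^2/(2\tau^3f)$ & $\sigma_n^2/(2\tau^3f)$\\
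Margin exponent $\gamma\ne1$ & $\mathsf m_rC_P\sigma_n^r$ & $\mathsf c_rC_P\sigma_n^r$, with $\mathsf c_r<\mathsf m_r$\\
Gap at the threshold & $\Theta(n^{-1/2})$ & $\Theta((n\log n)^{-1/2})$\\
Baseline risk equal to $\ep$ & $\sigma_n/(\sqrt{2\pi}\,\tau_-)$ & $\sigma_n/(e\tau_-\sqrt{\log n})$\\
\bottomrule
\end{tabular}
\caption{The asymptotic price for an exact-safe fallback. Here $\sigma_n^2=\ep(1-\ep)/n$ and $r=1+1/\gamma$. The other symbols are defined in Sections~\ref{sec:setup} and~\ref{sec:results}. The last column also holds for a general fallback, except that $\mathsf c_r$ is then only proved to be a lower bound on the constant.}
\label{tab:main}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item Under exchangeability and with an exact-safe fallback, we compute the price exactly in finite samples. A smoothed Algorithm~1 with the oracle score attains it (Theorem~\ref{thm:ex}).
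\item For i.i.d.\ data and a general fallback, we show that the price in the regular case has order $1/n$, with a sharp constant (Corollary~\ref{cor:regular}). Thus the rate in Theorem~4.6 of \citet{joshi} can be squared in the mean. It cannot be improved in root mean square (Theorem~\ref{thm:margin}).
\item For every margin exponent, we identify the sharp constant as the value of a Gaussian extremal problem. Unless the exponent is one, a data-dependent budget strictly beats every procedure that is valid under exchangeability (Theorem~\ref{thm:margin}).
\item When the score has a gap, or the baseline just meets the budget, independence lowers the price by a factor of exact order $\sqrt{\log n}$ (Theorem~\ref{thm:gap}). One procedure, which does not depend on $P$, has minimax needless intervention and reverts to Algorithm~1 when the baseline is infeasible (Corollary~\ref{cor:needless}).
\end{itemize}

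\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the price. The results are in Section~\ref{sec:results} and their limitations in Section~\ref{sec:discussion}. Appendix~\ref{app:aux} states four lemmas, and Appendix~\ref{app:proofs} contains all proofs.

\section{Related Work}\label{sec:related}

Conformal risk control \citep{crc} bounds an expected monotone loss under exchangeability. Non-monotone losses are treated by \citet{angelopoulos}, \citet{prinster} and \citet{aldirawi}. The last of these proves a lower bound on the excess risk of one particular selection rule. Our bounds concern the efficiency of all rules.

For procedures valid under exchangeability, the closest results are those of \citet{hoff}, who constructs Bayes-optimal prediction sets with frequentist coverage, and \citet{qiao}, who find the exact minimax value for calibrating a score-blind mixing probability. The lower bound of \citet{qiao} corresponds to a constant oracle score in our Theorem~\ref{thm:ex}. Like them, we use the fact that such validity can be checked on one augmented sample at a time; see also \citet[Lemma~3.1]{bai}. That argument is unavailable when validity is required only for i.i.d.\ data, which is our main setting.

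\citet{vovkb} shows that inductive conformal predictors are inadmissible under the i.i.d.\ assumption, using counts of calibration scores beyond fixed cuts. Our constructions also use such a count. \citet{vovka} bounds the possible gain in e-values by a factor of $e$ on average. Our criterion, the distance from the oracle, is different, and under it the gain is unbounded. The tilting argument behind Theorem~\ref{thm:margin} is a one-sided relative of the bounds for unbiased estimators of \citet{barankin} and \citet{chapman}. The margin condition is of the type introduced by \citet{polonik}.

\section{Problem Formulation and Population Oracle}\label{sec:setup}

\subsection{Problem formulation}

Let $Z=(X,Y)$ take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. Fix a baseline policy $\pi_0$, a fallback policy $\pi_s$, a loss $\ell$, a cutoff $c$ and a budget $\ep\in(0,1)$. The fallback may have been fitted on independent data. Set
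\[
I^0:=\one\{\ell(\pi_0(X),Y)\ge c\},\qquad I^s:=\one\{\ell(\pi_s(X),Y)\ge c\},\qquad W:=I^0-I^s.
\]
The fallback is \emph{exact-safe} if $I^s\equiv0$.

A \emph{rule} is a measurable map $\phi:\mathcal X\to[0,1]$. It keeps $\pi_0(x)$ with probability $\phi(x)$ and otherwise uses $\pi_s(x)$. Its risk under a distribution $Q$, and its agreement under the target distribution $P$, are
\[
R_Q(\phi):=\E_Q[I^s+\phi(X)W],\qquad A(\phi):=\E_P[\phi(X)].
\]
Where the two policies coincide, $\phi$ can be raised to one without changing any loss, so measuring agreement by $A$ does not affect any optimal value. If the fallback is exact-safe, nothing is gained by allowing a third action, since the fallback can replace it.

A \emph{post-processor} maps calibration data $Z_1,\dots,Z_n$ and an independent random seed measurably to a rule $\hat\phi$. It need not use a threshold. Fix $\kappa\in(0,\ep]$ and let
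\[
\mathcal Q_\kappa:=\{Q:\E_QI^s\le\ep-\kappa\}.
\]
For an exact-safe fallback we take $\kappa=\ep$, and $\mathcal Q_\kappa$ contains every distribution. For $s\ge0$, a post-processor is \emph{$s$-valid} if $\E_Q[R_Q(\hat\phi)]\le\ep+s$ for i.i.d.\ data from every $Q\in\mathcal Q_\kappa$. It is \emph{valid} if this holds with $s=0$. For $s\le\kappa$, an $s$-valid post-processor becomes valid if its output is replaced by $\phi\equiv0$ with probability $s/\kappa$. We call this \emph{repairing} it.

Let $J^*:=\sup\{A(\phi):R_P(\phi)\le\ep\}$. The \emph{regret} and the \emph{price} at $P$ are
\[
\Reg(\hat\phi):=J^*-\E_P[A(\hat\phi)],\qquad
\Price_n(P):=\inf_{\hat\phi\text{ valid}}\Reg(\hat\phi).
\]
Write $N:=n+1$ and let $Z_N$ be the test point. For an exact-safe fallback, $\Price_n^{\ex}(P)$ denotes the same infimum over post-processors whose violation probability at $Z_N$ is at most $\ep$ for every exchangeable law of $Z_1,\dots,Z_N$.

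\subsection{The population oracle}

Put $p_0:=\E_PI^0$ and $p_s:=\E_PI^s$. Unless we say otherwise, we assume that
\begin{equation}\label{eq:standing}
P_X\text{ is atomless},\qquad p_0\ge\ep,\qquad\text{and either }p_s<\ep-\kappa\text{ or }p_s=0.
\end{equation}
The \emph{oracle score} is $\Delta(x):=\E_P[W\mid X=x]$. If $\pi_s$ is exact-safe, or is the oracle fallback of \citet{joshi}, then $\Delta$ and $J^*$ are the same as theirs. Let $q$ be the quantile function of $\Delta(X)$. Since $P_X$ is atomless, there is a measurable $U:\mathcal X\to[0,1]$ that is uniform under $P_X$ and satisfies $\Delta=q(U)$ almost surely \citep{ryff}. Keeping the baseline on $\{U\le u\}$ has risk
\[
\rho(u):=p_s+\int_0^uq(t)\,dt.
\]
This function is convex, with $\rho(0)\le\ep-\kappa$ and $\rho(1)\ge\ep$. Hence there is a unique $u^*\in(0,1]$ with $\rho(u^*)=\ep$, and
\begin{equation}\label{eq:slope}
\frac{\rho(u)-\ep}{u-u^*}\ge\kappa\qquad(u\ne u^*).
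\end{equation}
Define $\phi^*:=\one\{U\le u^*\}$, $\tau_-:=q(u^*-)\ge\kappa$ and $\tau_+:=q(u^*+)$, with $\tau_+:=\infty$ if $u^*=1$. For every rule $\phi$ and finite $t\in[\tau_-,\tau_+]$, the product $(t-\Delta)(\phi^*-\phi)$ is nonnegative almost surely. Therefore
\begin{equation}\label{eq:lagrange}
J^*-A(\phi)=\frac{\ep-R_P(\phi)}{t}+\frac1t\,\E_P\big[|\Delta-t|\,|\phi-\phi^*|\big].
\end{equation}
Indeed, the identity holds with $A(\phi^*)=u^*$ in place of $J^*$, and this shows that $J^*=u^*$. The optimality of $\phi^*$ is the threshold structure found in Theorem~3.1 of \citet{joshi}.

\section{The Price of Finite-Sample Post-Processing}\label{sec:results}

Let $G$ be a standard normal variable, and set
\[
\sigma_n:=\sqrt{\ep(1-\ep)/n},\qquad\delta_n:=\sigma_n/\sqrt{\log n}.
\]
Limits are taken as $n\to\infty$ with $P$, $\ep$ and $\kappa$ fixed.

\subsection{The exact price under exchangeability}

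Our benchmark is the following \emph{count rule}, which takes a score and a real budget $b\ge0$.
\begin{enumerate}
\item Order the calibration contexts and the test context by score, breaking ties at random.
\item Let $M$ be the sum of $I_i^0$ over calibration points before the test point, plus the sum of $I_i^s$ over calibration points after it.
\item Keep the baseline with probability $\psi_b(M):=\min\{1,(b-M)_+\}$.
\end{enumerate}
If the fallback is exact-safe, $b=N\ep$ is an integer and there are no ties, this is Algorithm~1 of \citet{joshi}. For a general fallback it differs from that algorithm, because it checks empirical feasibility at the test point's own score.

\begin{proposition}[Risk of the count rule]\label{prop:count}
Let $S^0:=\sum_{i=1}^NI_i^0$ and $S^s:=\sum_{i=1}^NI_i^s$. For any score and any exchangeable data, the violation probability of the count rule is
\[
N^{-1}\,\E\big[\min\{S^0,b\}+(S^s-b)_+\big].
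\]
In particular, it is at most $\ep$ if the fallback is exact-safe and $b=N\ep$. For a general fallback, the rule with $b=N(\ep-e^{-N\kappa^2/2})$ is valid once $e^{-N\kappa^2/2}\le\kappa/2$.
\end{proposition}

See Section~\ref{pf:count} for the proof. From now on the count rule uses these values of $b$ unless another is specified.

\begin{theorem}[Exact optimality under exchangeability]\label{thm:ex}
Suppose that the fallback is exact-safe and $N\ep\ge1$. The count rule with score $U$ attains $\Price_n^{\ex}(P)$, and
\[
\Price_n^{\ex}(P)=u^*-\int_0^1\E\,\psi_{N\ep}\big(\mathrm{Bin}(n,\rho(u))\big)\,du.
\]
\end{theorem}

See Section~\ref{pf:ex} for the proof.

\subsection{Sharp constants under a margin condition}

We say that $P$ has \emph{margin exponent} $\gamma>0$ if $u^*<1$ and, for some $\tau,f>0$,
\begin{equation}\label{eq:margin}
|q(u)-\tau|\sim\big(|u-u^*|/f\big)^{1/\gamma}\qquad\text{as }u\to u^*.
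\end{equation}
Then $\tau_-=\tau_+=\tau$, and the score puts mass about $ft^\gamma$ within distance $t$ on each side of $\tau$. Define
\[
r:=1+\frac1\gamma,\qquad C_P:=\frac1{r\,\tau^{r+1}f^{r-1}},\qquad\mathsf m_r:=\E|G|^r,
\]
and, with the infimum over measurable $h$ such that $\E|h(G)|^r<\infty$,
\begin{equation}\label{eq:cr}
\mathsf c_r:=\inf\big\{\E|h(G)|^r:\ \E h(G)=0,\ \ \E h(G+y)\ge y\text{ for all }y\in\R\big\}.
\end{equation}
Here $G$ stands for the standardized empirical risk of the oracle rule, and $h(G)$ for the amount of risk that the post-processor removes in response. If the true risk of the oracle rule is $y$ standard errors above the budget, validity requires removing $y$ on average. The count rule corresponds to $h(z)=z$.

\begin{theorem}[The price under a margin condition]\label{thm:margin}
Suppose that $P$ has margin exponent $\gamma$.
\begin{enumerate}
\item[(i)] For any fallback, every sequence of $s_n$-valid post-processors with $s_n=o(\sigma_n)$ satisfies
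\[
\Reg(\hat\phi)+\frac{s_n}\tau\ge(\mathsf c_r-o(1))\,C_P\sigma_n^r,
\qquad
\Big(\E_P\big[(J^*-A(\hat\phi))_+^2\big]\Big)^{1/2}\ge\frac{(1-o(1))\,\sigma_n}{\tau\sqrt e}.
\]
\item[(ii)] For any fallback, the count rule with score $U$ has regret $(\mathsf m_r+o(1))\,C_P\sigma_n^r$.
\item[(iii)] For an exact-safe fallback,
\[
\Price_n(P)\sim\mathsf c_rC_P\sigma_n^r,\qquad\Price_n^{\ex}(P)\sim\mathsf m_rC_P\sigma_n^r.
\]
\item[(iv)] We have $\mathsf c_2=\mathsf m_2=1$, and $0<\mathsf c_r<\mathsf m_r$ for every $r\in(1,\infty)\setminus\{2\}$.
\end{enumerate}
\end{theorem}

See Section~\ref{pf:margin} for the proof. Parts (i), (ii) and (iv) with $\gamma=1$ give the following.

\begin{corollary}[The regular case]\label{cor:regular}
Suppose that $p_0>\ep$ and that $\Delta(X)$ has a continuous density near $\tau:=\tau_-$, with value $f>0$ at $\tau$. For any fallback,
\[
\Price_n(P)\sim\frac{\ep(1-\ep)}{2\tau^3f\,n},
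\]
and the count rule with score $U$ attains this value asymptotically.
\end{corollary}

\begin{remark}[What can be improved]
In the regular case the mean shortfall has order $1/n$, because fluctuations of order $n^{-1/2}$ cancel. Part (i) shows that the fluctuations must be present. If the shortfall is at most $\alpha_n\sqrt{\log(4/\delta)}$ with probability $1-\delta$ for every $\delta$, then $\alpha_n$ has order at least $n^{-1/2}$. Part (i) also shows that a risk slack such as $s_n=C\log n/n$ lowers the price by at most $s_n/\tau+o(1/n)$. To first order, this is what raising the budget by $s_n$ would achieve.
\end{remark}

\begin{remark}[Fitted scores]
The proofs use only that $X$, $I^0$ and $I^s$ are functions of $Z$. We may therefore replace $X$ by an atomless fitted score $\hat\Delta(X)$, which restricts attention to rules based on that score. The oracle score becomes $\mu_W(z):=\E[W\mid\hat\Delta(X)=z]$. Suppose that $\mu_W$ is nondecreasing. Then the count rule needs only the ordering by $\hat\Delta$, and no knowledge of $P$. If, at the population threshold $z^*$, the fitted score has a continuous positive density $f_{\hat\Delta}$ and $\mu_W'(z^*)>0$, its regret within this class of rules is asymptotic to
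\[
\frac{\ep(1-\ep)\,\mu_W'(z^*)}{2\,\mu_W(z^*)^3f_{\hat\Delta}(z^*)\,n}.
\]
No valid calibration of the same score has a smaller constant at any such distribution.
\end{remark}

\subsection{Score gaps and needless intervention}

We next consider $\tau_-<\tau_+$. This includes the case $p_0=\ep$, where $\tau_+=\infty$ and $\tau_-$ is the essential supremum of $\Delta$. In that case the oracle never intervenes, and the regret is the expected switch rate.

\begin{theorem}[The price at a gap]\label{thm:gap}
Suppose that $\tau_-<\tau_+$, and let $x:=\min\{1,\frac12\log(\tau_+/\tau_-)\}$. For any fallback,
\[
\frac{xe^{-x}}{\tau_-}\le\liminf_{n\to\infty}\frac{\Price_n(P)}{\delta_n}
\le\limsup_{n\to\infty}\frac{\Price_n(P)}{\delta_n}\le\frac1{e\tau_-}.
\]
In particular, $\Price_n(P)\sim\delta_n/(e\tau_-)$ if $\tau_+\ge e^2\tau_-$. For an exact-safe fallback,
\[
\Price_n^{\ex}(P)\sim\frac{\sigma_n}{\sqrt{2\pi}}\Big(\frac1{\tau_-}-\frac1{\tau_+}\Big).
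\]
\end{theorem}

See Section~\ref{pf:gap} for the proof. The count rule makes a small correction on about half of all samples. The better procedure makes a large correction when the empirical risk is about $\sqrt{\log n}$ standard errors above the budget. Raising the true risk by $t\delta_n$ multiplies the probability of this rare event by about $e^t$, while the required correction grows only linearly in $t$. The constant $1/e$ is the maximum of $te^{-t}$.

\begin{corollary}[Minimax needless intervention]\label{cor:needless}
Fix an exact-safe fallback, any score, and $\alpha>1/(e\ep)$. There is a post-processor that does not depend on $P$, is valid for all large $n$, and has the following properties without assumption \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] Uniformly over all $P$ with $p_0\le\ep$, it returns the unmodified baseline with probability at least $1-(\alpha+o(1))\delta_n$.
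\item[(ii)] For each $P$ with $p_0>\ep$, it returns the count rule with probability $1-O(e^{-\sqrt n})$.
\end{enumerate}
Conversely, let $P_X$ be atomless and $\Delta\equiv\ep$. Every valid post-processor has expected switch rate at least $(1-o(1))\delta_n/(e\ep)$ at $P$. Every post-processor valid under exchangeability has expected switch rate at least $(1-o(1))\sigma_n/(\ep\sqrt{2\pi})$.
\end{corollary}

See Section~\ref{pf:needless} for the proof.

\subsection{A lower bound without regularity}

The scale $\delta_n/e$ gives a lower bound with no condition on the law of the score. Let $J(t):=\sup\{A(\phi):R_P(\phi)\le t\}$ be the oracle agreement at budget $t$.

\begin{proposition}[Second-difference bound]\label{prop:all}
There is a sequence $h_n\sim\delta_n/e$, depending only on $\ep$, such that for every exact-safe fallback and every $P$ satisfying \eqref{eq:standing},
\[
\Price_n(P)\ge2J(\ep)-J(\ep-h_n)-J(\ep+h_n).
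\]
\end{proposition}

See Section~\ref{pf:all} for the proof. When $p_0=\ep$, the right side is asymptotic to $h_n/\tau_-$. By Theorem~\ref{thm:gap}, the constant $1/e$ therefore cannot be increased.

\section{Discussion}\label{sec:discussion}

With an exact-safe fallback and the oracle score, the calibration step of \citet{joshi} cannot be improved under exchangeability, apart from rounding. Under independence its smoothed form remains asymptotically optimal at every regular distribution. It loses a constant factor at other margin exponents, and a factor of order $\sqrt{\log n}$ at a gap.

The improved procedures are meant to show that the lower bounds are sharp. Those for $\gamma\ne1$ and for interior gaps are tailored to $P$. The one in Corollary~\ref{cor:needless} is not, but it performs poorly when the baseline exceeds the budget by a vanishing amount such as $n^{-1/3}$. We have not determined the constant for gaps with $\tau_+<e^2\tau_-$, or for $\gamma\ne1$ when the fallback is not exact-safe; in both cases we obtain the exact rate. The price also leaves out the cost of learning the score.

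\appendix

\section{Additional theoretical components}\label{app:aux}

\subsection{Tilted distributions}

Let $L^*:=I^s+\phi^*(X)W$ be the violation indicator of the oracle rule. Under $P$ it is Bernoulli with mean $\ep$. Set
\[
v:=\ep(1-\ep),\qquad\xi_i:=\frac{L_i^*-\ep}{\sqrt v},\qquad G_n:=\frac1{\sqrt n}\sum_{i=1}^n\xi_i.
\]
For $\theta\in[0,1]$, define $Q_\theta$ by
\[
\frac{dQ_\theta}{dP}=\frac\theta\ep L^*+\frac{1-\theta}{1-\ep}(1-L^*)=1+\frac{(\theta-\ep)(L^*-\ep)}v.
\]
We write $\E_\theta$ for expectation under i.i.d.\ sampling from $Q_\theta$, and $\E=\E_\ep$ for expectation under $P$. Under an arbitrary $Q$, the variables $L_i^*$ have the same joint law as under $Q_\theta$ with $\theta=R_Q(\phi^*)$.

For $\theta=\ep+y\sigma_n$ we have $\E_\theta G_n=y$, and the likelihood ratio of $n$ observations is
\[
\Lambda_n(y):=\prod_{i=1}^n\big(1+y\xi_i/\sqrt n\big).
\]
The $\xi_i$ are bounded, with mean zero and variance one. Taylor expansion therefore gives, for large $n$,
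\begin{equation}\label{eq:lr}
\log\Lambda_n(y)=
\begin{cases}
yG_n+O(y^2)&\text{uniformly over samples and }|y|\le1,\\
yG_n-y^2/2+o_P(1)&\text{for fixed }y\in\R.
\end{cases}
\end{equation}
For fixed $y$ and integer $k$, the moment $\E\Lambda_n(y)^k=(1+O(1/n))^n$ is bounded. For complex $y$,
\begin{equation}\label{eq:l2}
\E|\Lambda_n(y)|^2=(1+|y|^2/n)^n\le e^{|y|^2}.
\end{equation}

For a post-processor $\hat\phi$, define the random variables
\[
a:=\int(\phi^*-\hat\phi)_+\,dP_X,\qquad a':=\int(\hat\phi-\phi^*)_+\,dP_X,\qquad d:=a+a',
\]
\[
H:=\ep-R_P(\hat\phi)=\int\Delta\,(\phi^*-\hat\phi)\,dP_X.
\]
Thus $d\le1$ and $J^*-A(\hat\phi)=a-a'$.

\begin{lemma}[Validity along the tilt]\label{lem:tilt}
For all $\theta$ in a neighborhood of $\ep$ that does not depend on $n$, every $s$-valid post-processor satisfies
\[
\E_\theta H\ge\theta-\ep-s-\frac{|\theta-\ep|}v\,\E_\theta d.
\]
\end{lemma}

\begin{lemma}[Change of measure at scale $\delta_n$]\label{lem:rare}
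Fix $x>0$ and let $\theta=\ep+x\delta_n$. For every $[0,1]$-valued function $T$ of the calibration data and the seed,
\[
(e^{-x}-o(1))\,\E T-o(\delta_n)\le\E_\theta T\le(e^x+o(1))\,\E T+o(\delta_n).
\]
The error terms depend only on $n$, $x$ and $\ep$.
\end{lemma}

Both lemmas are proved in Section~\ref{pf:tilt}.

\subsection{Alarms and data-dependent budgets}

Given $\alpha>0$, the \emph{alarm} is the upper-tail test based on $G_n$ that has size exactly $\alpha\delta_n$ at $\theta=\ep$. It sounds if $G_n>z_n$, with a suitable probability if $G_n=z_n$, and not otherwise. Let $\beta_n(\theta)$ be the probability that it sounds under $Q_\theta$. This is nondecreasing in $\theta$.

\begin{lemma}[Alarm]\label{lem:alarm}
Fix $\eta>0$ and $\alpha>1/(e\eta)$. Then $z_n\sim\sqrt{\log n}$, and for all large $n$,
\[
(1-\beta_n(\theta))\,\theta+\beta_n(\theta)(\ep-\eta)\le\ep\qquad\text{for all }\theta\in[0,1].
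\]
\end{lemma}

The next lemma turns a feasible point of the Gaussian problem \eqref{eq:cr} into an exact binomial inequality.

\begin{lemma}[Budget perturbation]\label{lem:budget}
Let $r>1$, let $h$ be feasible in \eqref{eq:cr}, and let $\eta>0$. There are a continuous function $g$, functions $g_N$ converging to $g$ locally uniformly, and a constant $C$, such that for all large $N$:
\begin{enumerate}
\item[(a)] $\|G+g(G)-h(G)\|_{L^r}\le\eta$;
\item[(b)] $|g_N(z)|\le C+\eta|z|$ for all $z$;
\item[(c)] $\E_\theta\,g_N(G_N)\ge0$ for all $\theta\in[0,1]$, with equality at $\theta=\ep$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Sections~\ref{pf:alarm} and~\ref{pf:budget}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of the risk identity (Proposition~\ref{prop:count})}\label{pf:count}

Sort all $N$ points and set $T_j:=\sum_{i\le j}I^0_{(i)}+\sum_{i>j}I^s_{(i)}$. Then $T_0=S^s$ and $T_N=S^0$. If the $j$th point is the test point, the rule computes
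\[
M_j=T_j-I^0_{(j)}=T_{j-1}-I^s_{(j)}.
\]
If $W_{(j)}=1$, then $(T_{j-1},T_j)=(M_j,M_j+1)$. If $W_{(j)}=-1$, then $(T_{j-1},T_j)=(M_j+1,M_j)$. If $W_{(j)}=0$, then $T_j=T_{j-1}$. Since $\psi_b(m)=\min\{m+1,b\}-\min\{m,b\}$, in all three cases
\[
W_{(j)}\psi_b(M_j)=\min\{T_j,b\}-\min\{T_{j-1},b\}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\sum_{j=1}^N\big(I^s_{(j)}+W_{(j)}\psi_b(M_j)\big)=\min\{S^0,b\}+(S^s-b)_+.
\end{equation}
By exchangeability, the expectation of the left side is $N$ times the violation probability. For the last claim, $b\ge N(\ep-\kappa/2)$. Under $Q\in\mathcal Q_\kappa$, Hoeffding's inequality gives $N^{-1}\E_Q(S^s-b)_+\le\P_Q(S^s>b)\le e^{-N\kappa^2/2}$. \qed

\subsection{Proof of optimality under exchangeability (Theorem~\ref{thm:ex})}\label{pf:ex}

Take a post-processor that is valid under exchangeability. Let $\phi_i$ be its probability of keeping the baseline at $X_i$ when it is calibrated on the other $n$ points, averaged over their order and the seed. A uniformly random ordering of any fixed $N$ points is exchangeable. Hence every augmented sample satisfies
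\[
\sum_{i:\,I_i^0=1}\phi_i\le N\ep.
\]
Under $P$, the conditional mean of $I_i^0$ given $X_i$ and the other points is $\Delta(X_i)$, and $\phi_i$ is a function of these conditioning variables. Therefore
\[
\E A(\hat\phi)=\E\big[\phi_N\one\{\Delta(X_N)=0\}\big]+\frac1N\,\E\sum_{i:\,I_i^0=1}\frac{\phi_i}{\Delta(X_i)}.
\]
Subject to the constraint and $0\le\phi_i\le1$, the last sum is maximized by filling the budget in increasing order of $\Delta(X_i)$. One maximizer gives weight $\psi_{N\ep}(j-1)$ to the violating point with the $j$th smallest $U$, and this is what the count rule does. The count rule also maximizes the first term, because $M=0$ almost surely when $\Delta(X_N)=0$, and $\psi_{N\ep}(0)=1$. It is valid under exchangeability by Proposition~\ref{prop:count}. The formula follows because $M\sim\mathrm{Bin}(n,\rho(u))$ given $U(X_N)=u$. \qed

\subsection{Proof of the margin theorem (Theorem~\ref{thm:margin})}\label{pf:margin}

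Since $q$ is monotone and bounded, \eqref{eq:margin} gives positive constants $c_1,c_2$ with
\begin{equation}\label{eq:global}
c_1|u-u^*|^{r-1}\le|q(u)-\tau|\le c_2|u-u^*|^{r-1}\qquad(0<u<1).
\end{equation}
Also $p_0>\ep$, because $u^*<1$.

\paragraph{Part (i).}
Set
\[
D:=\frac1\tau\int|\Delta-\tau|\,|\hat\phi-\phi^*|\,dP_X,\qquad V_n:=\frac{\tau(a-a')}{\sigma_n}.
\]
By \eqref{eq:lagrange}, $\sigma_nV_n=H+\tau D\ge H$. Validity at $P$ gives $\E H\ge-s_n$, so
\begin{equation}\label{eq:ED}
\E D\le\Reg(\hat\phi)+s_n/\tau.
\end{equation}
On each side of $u^*$, the function $|q-\tau|$ is nondecreasing in the distance from $u^*$. For given $a$ and $a'$, the quantity $D$ is thus smallest when the disagreement with $\phi^*$ is adjacent to $u^*$:
\[
D\ge\frac1\tau\int_{u^*-a}^{u^*+a'}|q(u)-\tau|\,du.
\]
Using \eqref{eq:global}, \eqref{eq:margin} and $a^r+(a')^r\ge|a-a'|^r$, we obtain
\begin{equation}\label{eq:D}
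D\ge c_3d^r,\qquad D\ge(1-\omega(d))\,C_P\sigma_n^r|V_n|^r,
\end{equation}
where $c_3>0$ and $\omega:[0,1]\to[0,1]$ is a deterministic function that tends to zero at zero. Finally, for fixed $y\in\R$, Lemma~\ref{lem:tilt} with $\theta=\ep+y\sigma_n$ gives
\begin{equation}\label{eq:constraint}
\E[V_n\Lambda_n(y)]\ge y-\frac{s_n}{\sigma_n}-\frac{|y|}v\,\E[d\,\Lambda_n(y)].
\end{equation}
If $d\to0$ in probability, the right side tends to $y$, by Cauchy--Schwarz and \eqref{eq:l2}.

For the first claim, take any subsequence along which $(\Reg(\hat\phi)+s_n/\tau)/\sigma_n^r$ has a finite limit $\lambda$. By \eqref{eq:ED} and \eqref{eq:D}, $d/\sigma_n$ is bounded in $L^r$. Hence $d\to0$ in probability and $V_n$ is bounded in $L^r$. Moreover $\E V_n=\tau\Reg(\hat\phi)/\sigma_n\to0$, since $r>1$ and $s_n=o(\sigma_n)$. Pass to a further subsequence along which $(V_n,G_n)$ converges in law to some $(V,G)$.

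By H\"older's inequality and the moment bounds on $\Lambda_n(y)$, both $V_n$ and $V_n\Lambda_n(y)$ are uniformly integrable. It follows from \eqref{eq:lr} and \eqref{eq:constraint} that
\[
\E V=0,\qquad\E\big[Ve^{yG-y^2/2}\big]\ge y\quad\text{for all }y\in\R.
\]
Thus $h(z):=\E[V\mid G=z]$ is feasible in \eqref{eq:cr}. By \eqref{eq:ED}, \eqref{eq:D}, Fatou's lemma and Jensen's inequality,
\[
\lambda\ge C_P\E|V|^r\ge C_P\E|h(G)|^r\ge C_P\mathsf c_r.
\]

For the second claim, it suffices to consider a subsequence along which $(V_n)_+$ is bounded in $L^2$. Then $\Reg(\hat\phi)\le O(\sigma_n)$, so $d\to0$ in probability by \eqref{eq:ED} and \eqref{eq:D}. Taking $y=1$ in \eqref{eq:constraint} and using \eqref{eq:l2} gives $\sqrt e\,\|(V_n)_+\|_{L^2}\ge1-o(1)$.

\paragraph{A regret calculation.}
Consider the count rule with score $U$ and a budget $b$ that may depend on the calibration data and on the test score $u$. Suppose that:
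\begin{itemize}
\item its expected risk under $P$ is $\ep+o(\sigma_n^r)$;
\item uniformly in $u$, the variable $(n\ep-b)/(n\sigma_n)$ has bounded moments of all orders and equals $g(G_n)+o_P(1)$, for a continuous function $g$.
\end{itemize}
We claim that
\begin{equation}\label{eq:calc}
\Reg(\hat\phi)=\big(\E|G+g(G)|^r+o(1)\big)\,C_P\sigma_n^r.
\end{equation}

Let $M(u)$ be the count at test score $u$, and let $e_n(u):=|\E\psi_b(M(u))-\one\{u\le u^*\}|$. By \eqref{eq:lagrange},
\[
\Reg(\hat\phi)=o(\sigma_n^r)+\frac1\tau\int_0^1|q(u)-\tau|\,e_n(u)\,du.
\]
Substitute $u=u^*+t\sigma_n/\tau$. For fixed $t$, the variable $(M(u)-M(u^*))/(n\sigma_n)$ has mean tending to $t$ and variance at most $|u-u^*|/v\to0$. Also $(M(u^*)-n\ep)/(n\sigma_n)=G_n$. Hence $(M(u)-b)/(n\sigma_n)$ converges in law to $t+G+g(G)$. For all but countably many $t$, it follows that
\[
e_n(u)\longrightarrow
\begin{cases}
\P(G+g(G)<-t),&t>0,\\
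\P(G+g(G)>-t),&t<0.
\end{cases}
\]
To dominate the integrand, write
\[
\frac{M(u)-b}{n\sigma_n}=\frac{\rho(u)-\ep}{\sigma_n}+\frac{M(u)-n\rho(u)}{n\sigma_n}+\frac{n\ep-b}{n\sigma_n}.
\]
The last two terms have uniformly bounded moments. By \eqref{eq:slope} and Markov's inequality, for every $k$,
\begin{equation}\label{eq:dom}
e_n(u)\le C_k\big(1+|u-u^*|/\sigma_n\big)^{-k}.
\end{equation}
Together with \eqref{eq:global}, this permits dominated convergence. The integral of $|t|^{r-1}$ against the limit of $e_n$ is $\E|G+g(G)|^r/r$. The substitution and \eqref{eq:margin} contribute the factor $\sigma_n^r/(\tau^{r+1}f^{r-1})$. This proves \eqref{eq:calc}.

\paragraph{Part (ii).}
Since $p_s<\ep<p_0$, Proposition~\ref{prop:count} and Hoeffding's inequality show that the expected risk under $P$ is exponentially close to $\ep$. Apply \eqref{eq:calc} with $g=0$.

\paragraph{Part (iii).}
The claim about $\Price_n^{\ex}$ follows from (ii) and Theorem~\ref{thm:ex}. The lower bound on $\Price_n$ follows from (i). For the upper bound, take $h$ feasible in \eqref{eq:cr} and $0<\eta<\min\{\ep,p_0-\ep\}/3$. With $g_N$ from Lemma~\ref{lem:budget}, define
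\[
b(z):=N\big(\ep-\sigma_Ng_N(z)\big).
\]
Every possible value $z$ of $G_N$ has $|\sigma_Nz|\le1$. For large $N$, part (b) of the lemma therefore gives $|b(z)/N-\ep|\le2\eta$ at all such $z$. In particular, $b(z)\ge0$.

Run the count rule with score $U$ and budget $b(\widetilde G_N)$, where $\widetilde G_N$ is $G_N$ computed with $\phi^*(X_N)$ in place of $L_N^*$. This does not use the test label. Since the fallback is exact-safe, a violation requires $I_N^0=1$, and then $\widetilde G_N=G_N$. So each point that contributes to the leave-one-out sum \eqref{eq:telescope} uses the same budget $b(G_N)$. Under any $Q$, with $\theta=R_Q(\phi^*)$, the expected risk is therefore
\[
\frac1N\,\E_Q\min\{S^0,b(G_N)\}\le\ep-\sigma_N\E_\theta\,g_N(G_N)\le\ep.
\]
Thus the rule is valid.

Under $P$ the second inequality is an equality. The first has an exponentially small gap, because $b(G_N)/N\le\ep+2\eta<p_0$. Also $\widetilde G_N=\sqrt{n/N}\,G_n+O(n^{-1/2})$. Hence both hypotheses of \eqref{eq:calc} hold, and
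\[
\limsup_{n\to\infty}\frac{\Price_n(P)}{C_P\sigma_n^r}\le\big(\|h(G)\|_{L^r}+\eta\big)^r.
\]
Let $\eta\downarrow0$ and take the infimum over $h$.

\paragraph{Part (iv).}
The function $h(z)=z$ is feasible, so $\mathsf c_r\le\mathsf m_r$. For any feasible $h$, the smooth function $y\mapsto\E[h(G)e^{yG-y^2/2}]-y$ is minimized at zero. Hence $\E[Gh(G)]=1$, and H\"older's inequality gives
\[
\mathsf c_r\ge\big(\E|G|^{r/(r-1)}\big)^{-(r-1)}>0.
\]
At $r=2$ this bound equals one.

For $r\ne2$, let $\mathrm{He}_k$ be the Hermite polynomial with $\E\,\mathrm{He}_k(G+y)=y^k$, and let $\varsigma:=\operatorname{sgn}(r-2)$. For $t\ge0$, the function
\[
h_t(z):=z+t\big(\mathrm{He}_2(z)-\varsigma\,\mathrm{He}_3(z)+\mathrm{He}_4(z)\big)
\]
is feasible, because $y^2-\varsigma y^3+y^4\ge0$. The even polynomials do not contribute to the derivative of $\E|h_t(G)|^r$ at $t=0$. Since $\mathrm{He}_3(z)=z^3-3z$ and $\E|G|^{r+2}=(r+1)\mathsf m_r$, this derivative is
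\[
-\varsigma r\big(\E|G|^{r+2}-3\E|G|^r\big)=-r\,|r-2|\,\mathsf m_r<0.
\]
Therefore $\mathsf c_r<\mathsf m_r$. \qed

\subsection{Proof of the gap theorem (Theorem~\ref{thm:gap})}\label{pf:gap}

\paragraph{Lower bound.}
Almost surely, $\Delta\le\tau_-$ where $\phi^*=1$, and $\Delta\ge\tau_+\ge e^{2x}\tau_-$ where $\phi^*=0$. Hence
\begin{equation}\label{eq:Hgap}
H\le\tau_-\big(a-e^{2x}a'\big).
\end{equation}
It suffices to consider valid post-processors along a subsequence with $\Reg(\hat\phi)=O(\delta_n)$. Validity at $P$ and \eqref{eq:Hgap} give $\E a'\le e^{-2x}\E a$. Thus $\Reg(\hat\phi)\ge(1-e^{-2x})\E a$, and both $\E a$ and $\E a'$ are $O(\delta_n)$.

Let $\theta=\ep+x\delta_n$. Lemma~\ref{lem:rare} gives
\[
\E_\theta a\le e^x\E a+o(\delta_n),\qquad\E_\theta a'\ge e^{-x}\E a'-o(\delta_n),\qquad\E_\theta d=O(\delta_n).
\]
Combining these with Lemma~\ref{lem:tilt} and \eqref{eq:Hgap},
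\[
x\delta_n-o(\delta_n)\le\E_\theta H\le\tau_-e^x(\E a-\E a')+o(\delta_n)=\tau_-e^x\Reg(\hat\phi)+o(\delta_n).
\]

\paragraph{Upper bound.}
Fix $0<\eta<\eta'<\kappa$ and $\alpha>1/(e\eta)$. Let $u_1<u^*$ solve $\rho(u_1)=\ep-\eta'$, and put $\phi_1:=\one\{U\le u_1\}$. Let $\tilde\phi:=\phi_1$ if the empirical risk of $\phi_1$ is at most $\ep-(\eta+\eta')/2$, and let $\tilde\phi:=0$ otherwise. Set $s_n:=e^{-n(\eta'-\eta)^2/2}$. By Hoeffding's inequality, under each $Q\in\mathcal Q_\kappa$ we have $R_Q(\tilde\phi)\le\ep-\eta$ with probability at least $1-s_n$. Under $P$ we have $\tilde\phi=\phi_1$ with probability at least $1-s_n$.

Return $\tilde\phi$ if the alarm sounds, and $\phi^*$ otherwise. Under $Q\in\mathcal Q_\kappa$, with $\theta=R_Q(\phi^*)$, the expected risk is at most
\[
(1-\beta_n(\theta))\,\theta+\beta_n(\theta)(\ep-\eta)+s_n\le\ep+s_n
\]
for large $n$, by Lemma~\ref{lem:alarm}. After repair, the post-processor is valid and has regret at most $\alpha\delta_n(u^*-u_1)+O(s_n)$. Letting $\alpha\downarrow1/(e\eta)$ and then $\eta\uparrow\eta'$ gives
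\[
\limsup_{n\to\infty}\frac{\Price_n(P)}{\delta_n}\le\frac{u^*-u_1}{e\eta'}.
\]
The right side tends to $1/(e\tau_-)$ as $\eta'\downarrow0$.

\paragraph{Exchangeability.}
By Theorem~\ref{thm:ex}, $\Price_n^{\ex}(P)=\int_0^{u^*}e_n-\int_{u^*}^1e_n$, with $e_n$ as in Section~\ref{pf:margin} and $b=N\ep$. For $t>0$, the central limit theorem gives $e_n(u^*\pm t\sigma_n)\to\P(G>\tau_\pm t)$; the plus sign occurs only if $u^*<1$. The bound \eqref{eq:dom} did not use the margin condition, so dominated convergence applies. The claim follows from $\int_0^\infty\P(G>\tau_\pm t)\,dt=1/(\tau_\pm\sqrt{2\pi})$. \qed

\subsection{Proof of the needless-intervention bound (Corollary~\ref{cor:needless})}\label{pf:needless}

Build the alarm from $L_i^*:=I_i^0$, so that it does not depend on $P$. Let $\mathcal B$ be the event that the empirical risk of the baseline is at least $\ep+2n^{-1/4}$. For large $n$, the alarm always sounds on $\mathcal B$. Return the baseline if there is no alarm, the count rule on $\mathcal B$, and the fallback otherwise.

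Fix any $Q$ and put $\theta:=\E_QI^0$. If $\theta\le\ep+n^{-1/4}$, then $\mathcal B$ has probability at most $e^{-2\sqrt n}$. Lemma~\ref{lem:alarm} with $\eta=\ep$ then bounds the expected risk by $\ep+e^{-2\sqrt n}$. If $\theta>\ep+n^{-1/4}$, the alarm is silent with probability at most $e^{-\sqrt n}$ for large $n$. Whenever it sounds, the returned rule has risk at most that of the count rule. Proposition~\ref{prop:count} then bounds the expected risk by $\ep+e^{-\sqrt n}$.

The post-processor is thus $e^{-\sqrt n}$-valid, and repairing it changes its output with probability at most $e^{-\sqrt n}/\ep$. Claim (i) holds because $\beta_n(p_0)\le\alpha\delta_n$ when $p_0\le\ep$. Claim (ii) holds because $\mathcal B^c$ has exponentially small probability when $p_0>\ep$. The converse is Theorem~\ref{thm:gap} with $\tau_-=\ep$ and $\tau_+=\infty$. \qed

\subsection{Proof of the second-difference bound (Proposition~\ref{prop:all})}\label{pf:all}

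For a valid post-processor, set
\[
H_1:=\int\Delta\,(\phi^*-\hat\phi)_+\,dP_X\in[0,\ep],\qquad H_2:=\int\Delta\,(\hat\phi-\phi^*)_+\,dP_X\ge0.
\]
Counting only violations on $\{L^*=1\}$ gives $R_{Q_\theta}(\hat\phi)\ge(\theta/\ep)(\ep-H_1)$. Hence $\E_\theta H_1\ge\ep(\theta-\ep)/\theta$. Lemma~\ref{lem:rare} with $x=1$ now gives $\E H_1\ge h_n$, for a nonnegative sequence $h_n\sim\delta_n/e$ that depends only on $\ep$.

The rules $\min\{\hat\phi,\phi^*\}$ and $\max\{\hat\phi,\phi^*\}$ sum to $\hat\phi+\phi^*$. Their risks are $\ep-H_1$ and $\ep+H_2$. Therefore
\[
A(\hat\phi)+J(\ep)\le J(\ep-H_1)+J(\ep+H_2).
\]
The function $J$ is concave and nondecreasing, and validity at $P$ gives $\E H_2\le\E H_1$. By Jensen's inequality,
\[
\Reg(\hat\phi)\ge2J(\ep)-J(\ep-\E H_1)-J(\ep+\E H_1).
\]
By concavity, the right side is nondecreasing in $\E H_1\in[0,\ep]$. \qed

\subsection{Proofs of the change-of-measure lemmas}\label{pf:tilt}

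\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
We have $|dQ_\theta/dP-1|\le|\theta-\ep|/v$. By \eqref{eq:standing}, $Q_\theta\in\mathcal Q_\kappa$ for $\theta$ near $\ep$. For each realized rule,
\[
R_{Q_\theta}(\hat\phi)=\theta+\int W(\hat\phi-\phi^*)\,dQ_\theta\ge\theta-H-\frac{|\theta-\ep|}v\,d.
\]
Apply $\E_\theta$ and use $s$-validity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $y:=x/\sqrt{\log n}$ and $l_n:=\sqrt{\log n}+(\log n)^{1/4}$. On $\{|G_n|\le l_n\}$, \eqref{eq:lr} gives $|\log\Lambda_n(y)|\le x+o(1)$. Under both $P$ and $Q_\theta$, the mean of $G_n$ lies in $[0,y]$ and its variance is $1+O(\delta_n)$. Under either law, Bernstein's inequality bounds the probability of $\{|G_n|>l_n\}$ by
\[
2\exp\Big(-\frac{(l_n-y)^2}{2+O(l_n/\sqrt n)}\Big)=O\big(n^{-1/2}e^{-(\log n)^{3/4}}\big)=o(\delta_n).
\]
Splitting $\E_\theta T$ and $\E T$ according to this event proves both inequalities.
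\end{proof}

\subsection{Proof of the alarm lemma (Lemma~\ref{lem:alarm})}\label{pf:alarm}

If $t_n\to\infty$ and $t_n^3/\sqrt n\to0$, then $\P(G_n>t_n)\sim\P(G>t_n)$ \citep[Section~VII.6]{feller}. Since $\alpha\delta_n=n^{-1/2+o(1)}$, it follows that $z_n\sim\sqrt{\log n}$. The required inequality is equivalent to
\[
\eta\,\beta_n(\theta)\ge(\theta-\ep)(1-\beta_n(\theta)).
\]
It is trivial for $\theta\le\ep$. We divide the remaining values into three ranges.

First let $\theta=\ep+y\sigma_n$ with $0<y\le1$, and put $t:=y\sqrt{\log n}$, so that $\theta-\ep=t\delta_n$. The alarm sounds only if $G_n\ge z_n$. By \eqref{eq:lr} and the inequality $e^w\ge ew$, uniformly in this range,
\[
\beta_n(\theta)\ge\alpha\delta_n\,e^{yz_n-O(y^2)}=\alpha\delta_n\,e^{(1-o(1))t}\ge(1-o(1))\,e\alpha\,(\theta-\ep).
\]
This suffices because $e\alpha\eta>1$.

Next let $\sigma_n\le\theta-\ep\le(\log n)/\sqrt n$. By monotonicity and the case $y=1$, we have $\beta_n(\theta)\ge\alpha\delta_ne^{(1-o(1))\sqrt{\log n}}$. This eventually exceeds $(\log n)/(\eta\sqrt n)$.

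Finally, if $\theta-\ep\ge(\log n)/\sqrt n$, then Hoeffding's inequality gives $\beta_n(\theta)\to1$ uniformly. \qed

\subsection{Proof of the budget lemma (Lemma~\ref{lem:budget})}\label{pf:budget}

Let $\|\cdot\|_r$ be the norm of $L^r$ under the standard normal law. For $k\in L^r$, write
\[
\bar k(y):=\E k(G+y)=\E\big[k(G)e^{yG-y^2/2}\big],\qquad
\tilde k(y):=\bar k(y)-\bar k(0)-\bar k'(0)\,y.
\]
By H\"older's inequality, the linear map $k\mapsto\bar k$ is continuous from $L^r$ to $C^2[-T,T]$ for every $T$. Put $m(y):=\min\{y^2,|y|\}$ and fix a small $\zeta>0$.

\paragraph{Step 1: truncation from below.}
Let $k_0(z):=h(z)-z$. Feasibility gives $\bar k_0\ge0$ and $\bar k_0(0)=\bar k_0'(0)=0$. Let $k_1:=\max\{k_0,-B\}$, which tends to $k_0$ in $L^r$ as $B\to\infty$. We can choose $B>0$ so that
\[
\|k_1-k_0\|_r\le\zeta,\qquad|\bar k_1(0)|+|\bar k_1'(0)|\le\zeta,\qquad\tilde k_1\ge-\zeta m\ \text{ on }\R.
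\]
For $|y|\le1$, the last inequality follows from Taylor's theorem and convergence in $C^2[-1,1]$. For $|y|\ge1$, it follows from the second inequality and $\bar k_1\ge\bar k_0\ge0$.

\paragraph{Step 2: strict feasibility.}
Set $T:=\max\{1,B/\zeta\}$. Choose a bounded continuous $k_2\ge-B$ so close to $k_1$ in $L^r$ that
\[
\|k_2-k_0\|_r\le2\zeta,\qquad|\bar k_2(0)|+|\bar k_2'(0)|\le2\zeta,\qquad\tilde k_2\ge-2\zeta m\ \text{ on }[-T,T].
\]
For $w(z):=|z|$, the function $\bar w$ is even and convex, and $\bar w''(y)=\sqrt{2/\pi}\,e^{-y^2/2}\ge2/5$ on $[-1,1]$. Hence $\tilde w\ge m/5$ on $\R$. Let $k:=k_2+16\zeta w$. Then
\begin{equation}\label{eq:strict}
\tilde k\ge\zeta m\ \text{ on }[-T,T],\qquad
|\bar k(0)|+|\bar k'(0)|\le2\zeta+16\zeta\sqrt{2/\pi}<15\zeta.
\end{equation}

\paragraph{Step 3: passage to the binomial law.}
Define the polynomial $K_N(y):=\E[k(G_N)\Lambda_N(y)]$. It equals $\E_\theta k(G_N)$ whenever $\theta=\ep+y\sigma_N\in[0,1]$. Since $k$ grows at most linearly, \eqref{eq:l2} shows that the $K_N$ are locally uniformly bounded on $\mathbb C$. For real $y$, the central limit theorem and uniform integrability give $K_N(y)\to\bar k(y)$. By Vitali's theorem, $K_N\to\bar k$ in $C^2[-T,T]$. Set
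\[
g(z):=k(z)-\bar k(0)-\bar k'(0)\,z,\qquad g_N(z):=k(z)-K_N(0)-K_N'(0)\,z.
\]
Then $g_N\to g$ locally uniformly. We have $\|g-k_0\|_r\le C_r\zeta$, with $C_r$ depending only on $r$. For large $N$ we also have $|g_N(z)|\le C+31\zeta|z|$. Thus (a) and (b) hold if $\zeta$ is small enough.

For (c), recall that $\E_\theta G_N=y$, so that
\[
\E_\theta\,g_N(G_N)=K_N(y)-K_N(0)-K_N'(0)\,y.
\]
This vanishes at $y=0$. Uniformly over $|y|\le T$, it is at least $\tilde k(y)-o(1)y^2\ge(\zeta/T-o(1))\,y^2$, which is nonnegative for large $N$. For $|y|\ge T$ with $\theta\in[0,1]$, Jensen's inequality gives
\[
K_N(y)\ge-B+16\zeta|y|\ge15\zeta|y|.
\]
By \eqref{eq:strict}, we have $|K_N(0)|+|K_N'(0)|<15\zeta$ for large $N$. Since $|y|\ge1$, the expression is nonnegative in this range as well. \qed

\end{document}
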